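# Federated Linear Bandits under Mobile Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated linear bandits in which no agent stays reliable: an adversary breaks into agents, holds them for a while, and moves on. Existing Byzantine-robust algorithms need a majority that is never attacked, while corruption-robust algorithms pay for every attacked step. Consider $N$ agents, $T$ steps, dimension $d$, and $S$ intrusions of total length $M$. If the fraction of agents attacked at any one step is at most a constant below $1/2$, we prove that the minimax regret is
$$\tilde\Theta\big(\min\{NT,\ d\sqrt{NT}+\sqrt{dSM}+d(N+S)\}\big),$$
where the lower bound needs only logarithmically many agents. Learning thus remains possible when every agent is eventually compromised and a constant fraction of all data is forged. When agents are served one at a time, we obtain the same attack cost for adversarial decision sets, without an honest majority, and for any family of attack patterns, with $S$ replaced by the logarithm of its size. Finally, we show that without an honest majority, two attacks that each allow $\tilde{\mathcal O}(\sqrt T)$ regret can together force $\Omega(T^{3/4})$.

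## 1 Introduction

A recommendation service that learns from a fleet of devices may run for years. Over that time, devices are hijacked, cleaned and hijacked again. Few are compromised at any moment, yet hardly any is clean from start to finish. In distributed computing this threat is called a *mobile* Byzantine adversary (Ostrovsky and Yung, 1991; Garay, 1994).

Jadbabaie, Li, Qian and Tian (2022) formulated federated linear bandits in a way that suits this threat. Their attacked set changes over time, and their *robust regret* counts every step at which an agent is not attacked. Their guarantee, however, requires that fewer than half of the agents are *ever* attacked. Under this assumption they prove $\tilde{\mathcal O}(dNT^{3/4})$ regret and ask for the optimal rate.

Once every agent can be attacked, the available fallback is to treat each attacked step as a corrupted sample. This costs $\tilde{\mathcal O}(d)$ per attacked step (He et al., 2022), which is vacuous if a constant fraction of steps is attacked. What does a moving adversary really cost?

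In this paper, we show that $S$ intrusions of total length $M$ cost $\tilde\Theta(\sqrt{dSM}+dS)$. There are two obstacles. First, the controller cannot ban a suspicious agent, since it would eventually ban everyone. It has to restore trust at the right speed. Second, forged reports make unexplored directions look explored, so a pooled Gram matrix no longer measures uncertainty. We handle the first obstacle with a tournament in which each candidate parameter keeps its own trust in each agent. We handle the second with a potential that accumulates capped *square roots* of design matrices.

**Summary of our contributions.**

- Mobile-Tournament achieves $\tilde{\mathcal O}(d\sqrt{NT}+\sqrt{dSM}+d(N+S))$ robust regret, and can trade regret for fewer communication rounds (Theorem 3). A lower bound matches every term (Theorem 1).
- Pattern-Tournament serves one request at a time and needs neither i.i.d. decision sets nor an honest majority. Against any family $\mathcal A$ of attack patterns of size at most $M$, its attack cost is $\tilde{\mathcal O}(\sqrt{dM\log|\mathcal A|}+d\log|\mathcal A|)$ (Theorem 7).
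- Without an honest majority, the cost of an attack can far exceed the sum of the costs of its intrusions (Proposition 8).

The results are information-theoretic. The algorithms know upper bounds on the attack budget, and their running time and broadcast size are exponential in $d$.

### 1.1 Related work

**Linear bandits.** The attack-free rate is $\tilde\Theta(d\sqrt T)$ (Dani et al., 2008; Abbasi-Yadkori et al., 2011). We reduce exploration to estimation, as do Foster and Rakhlin (2020). Our regularizer interpolates between the log-determinant barrier of Foster et al. (2020) and the matrix square-root regularizer of Allen-Zhu et al. (2015).

**Corruption-robustness.** Corrupting $M$ rewards after seeing the actions costs $\tilde\Theta(dM)$ (Bogunovic et al., 2021; He et al., 2022), even with adversarial reward vectors (Di and Gu, 2026). For a fixed decision set and an adversary that commits first, the cost is $\tilde\Theta(\sqrt d M)$ (Liu et al., 2024). All these bounds are linear in $M$.

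**Byzantine-robustness.** Besides Jadbabaie et al. (2022), the closest work is Mitra et al. (2022). For a fixed fraction $\alpha$ of adversarial agents and finitely many shared arms, they obtain per-agent regret $\tilde{\mathcal O}((\alpha+N^{-1/2})\sqrt{dT})$ and a lower bound $\Omega(\alpha\sqrt T)$. The square-root cost of a permanently faulty agent also appears in distributed estimation (Yin et al., 2018). Changing Byzantine identities have been studied in stochastic optimization, where there is no exploration (Turan et al., 2021; Dorfman et al., 2024).

**Learning whom to trust.** The idea that each expert learns which users to trust is due to Christiano (2016), as is the quadratic penalty for volatility in Section 5. His bound already has a term of the form $\sqrt{SM}$, for a fixed dishonest set and full feedback. He lists bandit feedback as open. We also use the projected updates of Herbster and Warmuth (2001) and the multiplicative update of Cesa-Bianchi et al. (2007). Pairwise tournaments are a familiar tool in robust statistics (Lugosi and Mendelson, 2020).

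## 2 Preliminaries

**Notation.** We write $n=NT$ and call an agent–step pair $\sigma=(i,t)$ a *slot*. Let $\|v\|_H=\sqrt{v^\top Hv}$, let $[a]_c$ be $a$ clipped to $[-c,c]$, and let $\mathrm{kl}$ be the binary relative entropy. Scalar functions act on symmetric matrices through their eigenvalues. The notation $\mathcal O$ hides absolute constants, and $\tilde{\mathcal O}$ also hides logarithms.

### 2.1 Problem setup

**Federated linear bandits.** There is a controller and there are $N$ agents. The unknown parameter satisfies $\|\theta^*\|_2\le\sqrt d$. At step $t$, the decision sets $\mathcal D_i^t$ are drawn i.i.d. from an unknown distribution $\mathcal P_t$, which may depend on the whole past. They are nonempty compact subsets of the unit ball.

An agent that plays $x$ receives a reward in $[-1,1]$ with mean $\langle x,\theta^*\rangle$. The law of the reward may depend on the past and on the agent's own decision set and action. Rewards are drawn independently across agents.

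Time is divided into $K$ episodes $\mathcal T_1,\dots,\mathcal T_K$ of length $L=T/K$. An episode begins with a broadcast, which resets the agents' memory, and ends with an upload. The case $L=1$ is communication at every step.

**Mobile Byzantine attacks.** The adversary knows $\theta^*$, the algorithm and everything that has happened so far. It may seize an agent at any moment of a step, even after seeing all rewards of that step. It then controls the agent's action, memory and messages. Let $\mathcal N_1^t$ be the set attacked at step $t$, and $\mathcal N_0^t$ its complement.

An *intrusion* is a maximal run of consecutive steps at which one agent is attacked. An *$(S,M)$-attack* has at most $S$ intrusions and at most $M\le n$ attacked slots.

**Assumption 1.** In each episode at most $\alpha N$ agents are attacked, where $\alpha<1/2$.

Following Jadbabaie et al. (2022), the robust regret is
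$$R_T=\sum_{t=1}^T\sum_{i\in\mathcal N_0^t}\Big(\max_{x\in\mathcal D_i^t}\langle x,\theta^*\rangle-\langle x_i^t,\theta^*\rangle\Big).$$

No attack can cover more than $\min\{ST,\alpha NT\}$ slots, so the next theorem covers every meaningful value of $M$.

**Theorem 1 (Lower bound).** Let $L=1$, $d\ge2$ and $1\le S\le M\le\min\{ST,\alpha NT\}$. Suppose that $\alpha N\ge\min\{S,\log(10T)\}$. For every algorithm there are an instance and an $(S,M)$-attack satisfying Assumption 1 such that
$$\mathbb E R_T=\Omega\Big(\min\{\alpha NT,\ \sqrt{dSM}+dS\}+\min\{NT,\ d\sqrt{NT}+dN\}\Big).$$

The proof is in Appendix B.1. The attack hides a good arm perfectly, by keeping the posterior probability that an agent is attacked on a reflected random walk.

### 2.2 Robust comparison

Fix an integer $m$, a scale $\tau\in[1/m,1/\sqrt m]$ and a stake $\lambda>0$. Our agents build a list $x_1,\dots,x_m$ of actions, play a uniformly random entry $x$, and receive a reward $r$. The list, $x$ and $r$ form a *record*. Its design matrix is $H=\frac1m\sum_jx_jx_j^\top$.

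Let $\Gamma(h)=\min\{h^2+\tau h,\ 1/m\}$. On a record, the payoff of a candidate $\theta$ against a candidate $\theta'$ is
$$g(\theta,\theta')=\lambda\,\frac{\Gamma(h)}{h^2}\,\langle x,\theta-\theta'\rangle\Big(r-\frac{\langle x,\theta+\theta'\rangle}2\Big),\qquad h=\|\theta-\theta'\|_H, \tag{1}$$
with $g=0$ if $h=0$. The identity $g(\theta,\theta')=-g(\theta',\theta)$ holds even on forged records.

**Lemma 2.** On a genuine record, conditionally on the list, $g=g(\theta^*,\theta')$ satisfies
$$|g|\le4\lambda,\qquad \mathbb Eg=\lambda\Gamma(h)/2,\qquad \mathbb Eg^2\le3\lambda^2(\Gamma(h)+\tau^2).$$

## 3 The Mobile-Tournament algorithm and its robust regret bound

We first describe a framework, and then instantiate its aggregation oracle.

**Algorithmic framework.** The controller keeps a set $\Theta_k$ of active candidates, weights $\mu_k$ on them, and an invertible matrix $B_k$. An oracle Aggregate updates the weights and supplies a forecast distribution $\nu_k$ on $\Theta_k$. Define
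$$f_k(x)=\mathbb E_{\theta\sim\nu_k}[\langle x,\theta\rangle]_1,\qquad \tilde H=B_k^{-1}HB_k^{-\top},\qquad F_k(H)=\log\det\big(I+\tilde H^{1/2}\big),$$
and let $\phi(s)=\min\{\sqrt s,1\}$.

> **Algorithm 1 (The tournament framework).**
>
> Let $\Theta_1$ be a smallest $\epsilon$-net of the ball of radius $\sqrt d$. Let $\mu_1$ be uniform, $B_1=I/(2m)$ and $\rho\equiv0$. For $k=1,\dots,K$:
>
> 1. The controller broadcasts $\nu_k$ and $B_k$.
> 2. At each step, an agent with decision set $\mathcal D$ sets $H^0=0$ and, for $j=1,\dots,m$, chooses
> $$x_j\in\arg\max_{x\in\mathcal D}\big\{f_k(x)+8F_k(H^{j-1}+xx^\top/m)\big\},\qquad H^j=H^{j-1}+x_jx_j^\top/m.$$
> Ties are broken by a fixed rule. The agent plays a uniformly random entry of its list.
> 3. Each agent uploads its $L$ records. Missing or malformed records are replaced by zeros.
> 4. Aggregate turns $\mu_k$ into a distribution $\mu_k^+$.
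> 5. For each record $\sigma$, the controller adds $\mathbb E_{\theta'\sim\nu_k}\min\{\|\theta-\theta'\|_{H_\sigma}/\tau,1\}$ to the score $\rho(\theta)$.
> 6. It sets $\Theta_{k+1}=\{\theta\in\Theta_k:\rho(\theta)\le Q\}$, lets $\mu_{k+1}$ be $\mu_k^+$ conditioned on $\Theta_{k+1}$, and sets
> $$B_{k+1}=B_k\Big(I+\frac1{4Q}\sum_\sigma\phi(\tilde H_\sigma)\Big).$$
>
> If no candidate remains, the last broadcast is repeated until the end.

**The Mobile-Tournament algorithm.** Here $\nu_k=\mu_k$. Each candidate $\theta$ holds a trust vector $b(\theta)$, initially $(1-\epsilon)\mathbf 1$, in
$$\mathcal B=\Big\{b\in[\epsilon,1-\epsilon]^N:\ \sum_ib_i\ge(1-\epsilon)(1-\alpha)N\Big\}.$$
From the uploaded records, Aggregate computes
$$G_i(\theta,\theta')=\Big[\sum_{t\in\mathcal T_k}g_{i,t}(\theta,\theta')\Big]_{1/32},\qquad Y(\theta,\theta')=\sum_ib_i(\theta)b_i(\theta')G_i(\theta,\theta'),$$
$$\mu_k^+(\theta)=\mu_k(\theta)\,\mathbb E_{\theta'\sim\mu_k}\big[1+\tanh(\eta Y(\theta,\theta'))\big].$$
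Since $Y$ is antisymmetric, $\mu_k^+$ sums to one. Each candidate then updates its trust:
$$z_i=\mathbb E_{\theta'\sim\mu_k}\big[(1-\tanh(\eta Y))\,b_i(\theta')\,G_i\big],\qquad y_i=z_i-4z_i^2+\beta,$$
$$b(\theta)\leftarrow\arg\max_{u\in\mathcal B}\sum_i\big(u_iy_i-\mathrm{kl}(u_i,b_i(\theta))\big).$$
A candidate thus withdraws trust from agents on whose reports it loses. The constant $\beta$ sets the speed at which trust returns.

Given $\delta\in(0,1)$, let $\iota=\log(100dn/\delta)$, $\epsilon=\delta/(10n)$, $\kappa=1-2\alpha$ and
$$\bar R=d\sqrt{NT}+\sqrt{dSM}+dS+L(dN+S).$$
For a small absolute constant $c_0$ and a large absolute constant $c_1$, choose
$$
\begin{gathered}
m=\Big\lceil\max\Big\{d,\ L,\ \sqrt{\tfrac{dM}{S+d}}\Big\}\Big\rceil,\qquad \tau=\frac{\sqrt d}m,\qquad \frac1\eta=\Big\lceil\frac{\max\{\sqrt n,NL\}}m\Big\rceil,\\
\lambda=\frac{c_0\kappa}\iota,\qquad\beta=\lambda L\tau^2,\qquad \Sigma=\frac{\bar R}m,\qquad Q=\frac{c_1\Sigma}{\lambda^2\tau^2}.
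\end{gathered}\tag{2}
$$

**Theorem 3 (Robust regret bound of Mobile-Tournament).** Against any $(S,M)$-attack satisfying Assumption 1, with probability at least $1-\delta$,
$$R_T=\mathcal O\Big(\frac{\iota^4}{(1-2\alpha)^2}\Big(d\sqrt{NT}+\sqrt{dSM}+dS+L(dN+S)\Big)\Big).$$
The bound still holds if we also count every attacked slot at which the agent follows the algorithm.

For $L=1$ and fixed $\alpha\in(0,1/2)$, Theorems 1 and 3 match up to logarithms. Suppose the adversary always holds $\alpha N$ agents, with intrusions of mean length $\ell\ge d$. Then the attack term is $\alpha NT\sqrt{d/\ell}$. An adversary that relocates every $\sqrt T$ steps, for example, costs $\alpha N\sqrt d\,T^{3/4}$.

**Comparison to previous works.** The model of Jadbabaie et al. (2022), with bounded rewards, is the case $S=\alpha N$, $M=\alpha NT$. We let one intrusion run from an agent's first attack to the end. The last sentence of Theorem 3 then covers the steps at which that agent is left alone. For $\alpha$ bounded away from $1/2$, the rate is
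$$\tilde\Theta\big(\min\{NT,\ d\sqrt{NT}+\alpha N\sqrt{dT}+dN\}\big),$$
which answers their question in the non-private setting. With their $\sqrt T$ communication rounds, Theorem 3 gives $\tilde{\mathcal O}(dN\sqrt T)$ in place of $\tilde{\mathcal O}(dNT^{3/4})$. At the other extreme, $S=M$ gives the corruption cost $dM$ of He et al. (2022).

## 4 Proof sketch of the regret bound

This section states three lemmas and combines them. Appendix B.2 proves the lemmas, shows that we may assume $d^2\le n$ and $\theta^*\in\Theta_1$, and checks that
$$L\le m,\qquad\eta NL\le m,\qquad 1+S+d/\eta+\eta n\tau^2+(M+2SL)\tau^2=\mathcal O(\Sigma). \tag{3}$$

For every slot, let the *clean record* be the one produced by following the broadcast. If the agent has been diverted, this record is drawn hypothetically. A *cell* is an agent–episode pair. Let $C$ be the set of cells that contain an attacked slot, and call a slot *good* if its cell is outside $C$. The controller receives the clean record of every good slot. At most $L|C|\le M+2SL$ slots are not good.

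For a clean record $\sigma$ of episode $k$, let $\Delta_\sigma$ be the average regret of the actions in its list, and let
$$\bar\Gamma_\sigma=\mathbb E_{\theta'\sim\nu_k}\Gamma(\|\theta^*-\theta'\|_{H_\sigma}).$$

**Lemma 4 (One step).** If $\|B_k^\top(\theta^*-\theta')\|_2\le2\tau$ for all $\theta'\in\Theta_k$, then every clean record of episode $k$ satisfies
$$\Delta_\sigma\le8F_k(H_\sigma)/m+4m\bar\Gamma_\sigma.$$

The first term is the price of exploration. Paying $\tilde{\mathcal O}(d/m)$ for it in every slot would only give an attack cost of $\sqrt{dSn}$. The matrix $B_k$ reduces exploration in a direction once more records support it than the adversary could forge. The cap in $\phi$ limits the influence of each record.

**Lemma 5 (Potential).** Whatever records are uploaded, $\|B_k^\top(\theta-\theta')\|_2\le2\tau$ for all $\theta,\theta'\in\Theta_k$. Moreover, summing over the uploaded records,
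$$\sum_k\min\Big\{\sum_{\sigma\text{ in episode }k}\frac{F_k(H_\sigma)}m,\ NL\Big\}=\mathcal O\Big(\frac{d\iota^2Q}m+d\iota NL\Big).$$

The second term in Lemma 4 is controlled by the tournament. The true parameter wins on average in good slots, and it learns to ignore the other slots. Since its weight cannot exceed one, its total winnings are bounded. Let $k^*$ be the last episode with $\theta^*\in\Theta_{k^*}$.

**Lemma 6 (Estimation error).** With probability at least $1-\delta/2$, the sum of $\bar\Gamma_\sigma$ over the good slots of episodes $1,\dots,k^*$ is $\mathcal O(\Sigma/\lambda^2)$. The hidden constant does not depend on $c_1$.

### 4.1 Bounding the regret

Work on the event of Lemma 6. Since $\tau^2\min\{h/\tau,1\}\le\Gamma(h)$, the score of $\theta^*$ after episode $k^*$ is at most
$$M+2SL+\mathcal O\big(\Sigma/(\lambda^2\tau^2)\big)\le Q,$$
by (3) and the choice of $c_1$. So $\theta^*$ is never eliminated and $k^*=K$.

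By Lemma 5, the hypothesis of Lemma 4 therefore holds in every episode. Using also $\Delta_\sigma\le2$ and $dQ/m=c_1\bar R/\lambda^2$, we obtain
$$\sum_{\sigma\text{ good}}\Delta_\sigma=\mathcal O\Big(\frac{d\iota^2Q}m+d\iota NL+\frac{m\Sigma}{\lambda^2}\Big)=\mathcal O\Big(\frac{\iota^4\bar R}{\kappa^2}\Big). \tag{4}$$
All agents use one policy on i.i.d. decision sets, and at every step most slots are good. Appendix B.2 uses this to extend (4) to all slots.

## 5 Arbitrary decision sets and attack patterns

Failures are often correlated, as when one exploit reaches every device in a region. Decision sets may also differ from one agent to the next. We now allow both, assuming that the controller serves one request at a time.

There are $n$ requests $\sigma=1,\dots,n$, each with a decision set chosen adversarially given the past. The agent concerned receives a broadcast, plays, and uploads its record. The adversary may replace the record after seeing it. We are given a family $\mathcal A$ of subsets of $\{1,\dots,n\}$, each of size at most $M$. The attacked requests must lie in some member of $\mathcal A$, which may be chosen adaptively. Assumption 1 is dropped.

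**The Pattern-Tournament algorithm.** Run Algorithm 1 with one request per episode. Use the parameters (2) with $N=L=1$, $T=n$, $\alpha=0$ and $S=\log|\mathcal A|$.

Each candidate keeps a distribution $\pi^\theta$ on $\mathcal A$, initially uniform. Its trust in request $\sigma$ is $b(\theta)=\pi^\theta\{C:\sigma\notin C\}$. The forecast is $\nu(\theta)\propto\mu(\theta)b(\theta)$, with $\nu=\mu$ if $b\equiv0$. After the upload, Aggregate computes for each $\theta$
$$p=\mathbb E_{\theta'\sim\nu}[g(\theta,\theta')]_{1/32},\qquad z=p-\eta p^2,\qquad y=z-4z^2+\beta,$$
$$\mu^+(\theta)=\mu(\theta)\big(1+\eta b(\theta)p\big),\qquad \pi^\theta(C)\leftarrow\pi^\theta(C)\big(1+(\mathbf 1\{\sigma\notin C\}-b(\theta))y\big).$$
The first update preserves total mass by antisymmetry, and the second by the definition of $b$.

**Theorem 7 (Robust regret bound of Pattern-Tournament).** With probability at least $1-\delta$, for every $C\in\mathcal A$ that contains all attacked requests, the total regret on requests outside $C$ is
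$$\mathcal O\Big(\iota^4\Big(d\sqrt n+\sqrt{dM\log|\mathcal A|}+d\log|\mathcal A|\Big)\Big).$$

For $N$ agents served in turn, the family of all $(S,M)$-attacks has $\log|\mathcal A|\le2S\iota$. This gives robust regret $\tilde{\mathcal O}(d\sqrt{NT}+\sqrt{dSM}+dS)$, even if the adversary sometimes holds every agent. Apart from the term $dN$, the proof of Theorem 1 applies unchanged to this order of service.

If the adversary instead captures $f$ out of $J$ known groups of devices, then $\log|\mathcal A|\le f\log(J+1)$, however large the groups are.

## 6 The costs of intrusions do not add up

When all intrusions have the same length $\ell$, the attack term equals $S(d+\sqrt{d\ell})$. One might therefore expect intrusions of lengths $\ell_1,\dots,\ell_S$ to cost $\sum_j(d+\sqrt{d\ell_j})$. Without an honest majority this is false.

**Proposition 8.** Consider one agent in the model of Section 5. Let $S\ge2$, and let $\ell_1,\dots,\ell_S$ be any positive integers with sum $M\le T$. Suppose the adversary may attack up to $S$ time intervals, of lengths at most $\ell_1,\dots,\ell_S$, in any order. Then every algorithm has worst-case expected robust regret at least $\frac1{48}\min\{M,\sqrt{dSM}\}$.

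By Theorem 7, a single intrusion of length up to $T/2$ allows $\tilde{\mathcal O}(d\sqrt T)$ regret. So do $\sqrt T$ intrusions of one step each. For $T\ge d^2$, an adversary that can do both forces $\Omega(\sqrt d\,T^{3/4})$, and Theorem 7 matches this.

The reason is specific to bandit feedback. The threat of the long intrusion makes the learner spread its exploration over time. The short intrusions can then intercept that exploration.

## 7 Conclusion

We determined the minimax regret of federated linear bandits under mobile Byzantine attacks, up to logarithmic factors. The attack cost $\sqrt{dSM}+dS$ has static Byzantine agents and corrupted samples as its two endpoints. With sequential service, it extends to adversarial decision sets and to arbitrary families of attack patterns.

Three questions remain open. Can the rate be attained in polynomial time? What does differential privacy add to it? Does an honest majority make the costs of intrusions of unequal lengths additive?

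## Appendix A. Auxiliary lemmas

**Lemma 9.** Consider finite adapted sequences, and let $s>0$.

(a) If $\mathbb E[e^{X_j}\mid\text{past}]\le1$ for all $j$, then $\sum_jX_j\le s$ with probability at least $1-e^{-s}$.

(b) If $U$ has conditional mean zero and conditional variance at most $V$, where $V$ and $\xi$ are predictable and $|\xi U|\le1$, then $X=\xi U-\xi^2V$ satisfies the condition in (a).

(c) If $X_j\in[0,1]$ has conditional mean $\bar X_j$, then each of the bounds $\sum X_j\le2\sum\bar X_j+s$ and $\sum\bar X_j\le2\sum X_j+2s$ holds with probability at least $1-e^{-s}$.

*Proof.* Part (a) is Markov's inequality. Part (b) follows from $e^x\le1+x+x^2$ on $[-1,1]$. Part (c) follows from (a), since $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. ∎

**Lemma 10.** Let $\chi_j\in\{0,1\}$, $b_j\in[0,1]$, $|z_j|\le1/16$, $0\le\beta\le1/4$ and $y_j=z_j-4z_j^2+\beta$. Suppose that
$$\sum_j(\chi_j-b_j)y_j\le A+\sum_j|\chi_j-b_j|y_j^2. \tag{5}$$
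Then
$$\sum_j(\chi_j-b_j)z_j\le A+\sum_{j:\chi_j=1}(1-b_j)\Big(8z_j^2-\frac\beta2\Big)+\frac{3\beta}2\,|\{j:\chi_j=0\}|.$$

*Proof.* We have $y^2\le2(5z/4)^2+2\beta^2\le4z^2+\beta/2$. If $\chi=1$, then $(1-b)(y-y^2)\ge(1-b)(z-8z^2+\beta/2)$. If $\chi=0$, then $-b(y+y^2)\ge-bz-3\beta/2$. Sum these inequalities and apply (5). ∎

## Appendix B. Proofs of the regret bounds

### B.1 Proof of Theorem 1

We prove each minimum separately. The larger of the two is at least half their sum.

**The instance for the attack term.** Use the decision set $\{\mathbf e_1,\dots,\mathbf e_d\}$ and rewards in $\{\pm1\}$. In the *null run*, $\theta^*=0$ and there is no attack. Some arm $j$ is pulled at most $n/d$ times in expectation in this run. Now let $\theta^*=\Delta\mathbf e_j$.

We construct attacks that change only the rewards shown to the agents, and under which the observations have exactly the null law. We first ignore the budgets and establish three properties:

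- The expected number of intrusions is at most $S/50$.
- The expected number of attacked slots is at most $M/100$.
- Each $|\mathcal N_1^t|$ is stochastically dominated by $\mathrm{Bin}(N,\alpha/100)$.

**Case $dS\le M$.** Let $\bar q=M/(100n)$ and $\Delta=\sqrt{dSM}/(200n)\le\bar q/2$. We maintain the following invariant. Given all observations so far, the agents are attacked independently, with probabilities $q_i\in[\Delta,\bar q]$. Initially $q_i=\Delta$.

When an attacked agent $i$ pulls arm $j$, show it a sign with mean $-\Delta(1-q_i)/q_i\in[-1,0]$. Given the observations, the reward shown on any pull of $j$ by $i$ then has mean zero. After the reward $r$ is shown, Bayes' rule changes $q_i$ to
$$q'=q_i-(1-q_i)\Delta r.$$
Before the next step, return this probability to $[\Delta,\bar q]$:

- If $q'<\Delta$ and the agent is free, start an intrusion with probability $(\Delta-q')/(1-q')$.
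- If $q'>\bar q$ and the agent is attacked, release it with probability $1-\bar q/q'$.

This preserves the invariant. Given the observations, a new intrusion starts with probability $u=(\Delta-q')_+$.

Consider the potential $\sum_i(\bar q-q_i)^2$, which starts at no more than $N\bar q^2$. A Bayes update raises it by at most $\Delta^2$ in expectation. The correction at $\bar q$ does not raise it. The correction at $\Delta$ lowers it by at least $2(\bar q-\Delta)u\ge\bar qu$. The expected number of intrusions is therefore at most
$$N\Delta+N\bar q+\frac{\Delta^2n}{d\bar q}\le\frac S{200}+\frac S{100}+\frac S{400}\le\frac S{50},$$
where we used $M\le ST$. The other two properties follow from $q_i\le\bar q=M/(100n)\le\alpha/100$.

**Case $dS>M$.** This case follows the idea of Bogunovic et al. (2021). Let $\Delta=\min\{dS,\alpha n\}/(100n)$. Whenever arm $j$ returns $+1$, flip the reward with probability $\Delta/(1+\Delta)$. The reward shown is uniform, and each pull of $j$ is attacked with probability $\Delta/2\le\alpha/100$. The expected number of flips is at most $\Delta n/(2d)\le S/200$. All three properties follow.

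**Enforcing the budgets.** Stop the attack when it is about to exceed a budget or violate Assumption 1. By Markov's inequality, the two budgets are exceeded with total probability at most $0.03$. If $S\le\alpha N$, the intrusion budget implies Assumption 1. Otherwise $\alpha N\ge\log(10T)$, and Chernoff's bound limits the probability of a violation to $T(e/100)^{\alpha N}\le0.01$.

Under the unstopped attack, arm $j$ is pulled at most $3n/4$ times with probability at least $1/3$. More than $n/8$ slots are attacked with probability at most $0.04$, since $M\le n/2$. So with probability at least $1/4$, the attack is never stopped and at least $n/8$ unattacked slots play a wrong arm. Hence $\mathbb ER_T\ge\Delta n/32$, which gives the first minimum in both cases.

**The attack-free terms.** These are standard. Suppose $d^2\le n$, and otherwise use only $\lfloor\sqrt n\rfloor$ coordinates. Take the decision set $\{\pm d^{-1/2}\}^d$, rewards in $\{\pm1\}$, and $\theta^*$ uniform on $\{\pm\frac14\sqrt{d/n}\}^d$.

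All means lie in $[-1/4,1/4]$. Flipping one coordinate of $\theta^*$ changes each mean by $1/(2\sqrt n)$, so the two runs have relative entropy at most $1/3$. By Pinsker's inequality, each coordinate of each action has the wrong sign with probability at least $1/4$. The expected regret is thus at least $d\sqrt n/8$.

Finally, let $\theta^*$ be uniform on $\{\pm1\}^d$, and offer every agent $\{\pm\mathbf e_t\}$ at each step $t\le d$. The expected regret is at least $N\min\{d,T\}$. ∎

### B.2 Proof of Theorem 3

**Parameters.** If $d^2>n$, the theorem follows from $R_T\le2n$. So assume $d^2\le n$, which gives $m\le2\max\{\sqrt n,L\}$. The first two claims of (3) are immediate, as is $1/m\le\tau\le1/\sqrt m$. The last claim follows, after multiplying by $m$, from $L\tau^2\le1$ and
$$mS\le2\big(dS+LS+\sqrt{dSM}\big),\qquad md/\eta\le3d\max\{\sqrt n,NL\},$$
$$m\eta n\tau^2\le d\sqrt n,\qquad mM\tau^2\le\sqrt{dM(S+d)}\le\sqrt{dSM}+d\sqrt n.$$

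**Reduction to $\theta^*\in\Theta_1$.** We have $\log|\Theta_1|\le d\log(3\sqrt d/\epsilon)\le d\iota$. The net contains a point $\theta^\circ=(1-\epsilon)\theta^*+\epsilon w$ with $\|w\|_2\le1$. Replace each clean reward independently, with probability $\epsilon$, by $\langle x,w\rangle$. After the first replacement, stop the attack and offer only the action $0$ in later steps.

This is a valid instance with parameter $\theta^\circ$. Its run agrees with the original run with probability at least $1-\delta/10$, and then the two regrets differ by at most $4n\epsilon\le1$. So we may assume $\theta^*\in\Theta_1$, at a cost of $\delta/10$ in probability.

**Proof of Lemma 2.** Assume $h>0$. Write $a=\langle x,\theta^*-\theta'\rangle$, $\Gamma=\Gamma(h)$, $u=\Gamma a/h^2$ and $\zeta=r-\langle x,\theta^*\rangle$. Then $g/\lambda=u\zeta+ua/2$. Given $x$, the noise $\zeta$ has mean zero and variance at most $1$, and $|\zeta|\le2$.

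Since $x$ is uniform on the list, $\mathbb Ea^2=h^2$ and $a^2\le mh^2$. Hence $ua\in[0,1]$ and $\mathbb E[ua]=\Gamma$.

Put $s=\Gamma/h$. From $s\le h+\tau$ we get $s^2\le\Gamma+s\tau$, and so $s^2\le2\Gamma+\tau^2\le3/m$. Now $\mathbb Eu^2=s^2$ and $u^2\le ms^2\le3$. Therefore $|g/\lambda|\le2\sqrt3+1/2\le4$, the mean of $g/\lambda$ is $\Gamma/2$, and its second moment is at most $s^2+\Gamma/4\le3(\Gamma+\tau^2)$. ∎

**Proof of Lemma 4.** Let $x^*$ be an optimal action. Fix $j\le m$ and let
$$D_j=F_k(H^{j-1}+x^*x^{*\top}/m)-F_k(H^{j-1})\ge0.$$
Fix $\theta'\in\Theta_k$, and put $v=\theta^*-\theta'$, $h=\|v\|_{H_\sigma}$, $w=m(h^2+\tau h)$, $a=|\langle x^*,v\rangle|$ and $a'=\min\{a,2\}$. Note that $\min\{w,1\}=m\Gamma(h)$. We claim that
$$a'\le8D_j+2m\Gamma(h). \tag{6}$$

Assume $a>0$. Let $\tilde x=B_k^{-1}x^*$, $\tilde v=B_k^\top v$ and $A=\tilde H^{j-1}+\tilde x\tilde x^\top/m$. The function $\log(1+\sqrt s)$ is concave with derivative $1/(2s+2\sqrt s)$, so its trace is a concave function of the matrix. Apply the tangent inequality at $A$ on the range of $A$, which contains $\tilde x$. Together with Cauchy–Schwarz, this gives
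$$D_j\ge\frac{\tilde x^\top(A+A^{1/2})^{\dagger}\tilde x}{2m}\ge\frac{a^2}{2m\,\tilde v^\top(A+A^{1/2})\tilde v}.$$
Since $H^{j-1}\preceq H_\sigma$ and $\|\tilde v\|_2\le2\tau$,
$$\tilde v^\top A\tilde v\le h^2+a^2/m,\qquad \tilde v^\top A^{1/2}\tilde v\le2\tau\big(h+a/\sqrt m\big).$$
Using $\tau\sqrt m\le1$, we get $D_j\ge a^2/(4w+2a^2+4a)$. This expression is increasing in $a$, so we may replace $a$ by $a'$. As $a'^2\le2a'$,
$$8D_j\ge\frac{2a'^2}{w+2a'}=a'-\frac{wa'}{w+2a'}\ge a'-2\min\{w,1\}.$$
This proves (6).

Next, $\langle x^*,\theta^*\rangle\le[\langle x^*,\theta'\rangle]_1+a'$. Average over $\theta'\sim\nu_k$, and use (6) and the greedy choice of $x_j$:
$$\langle x^*,\theta^*\rangle\le f_k(x_j)+8\big(F_k(H^j)-F_k(H^{j-1})\big)+2m\bar\Gamma_\sigma.$$
On averaging over $j$, the middle term becomes $8F_k(H_\sigma)/m$. Finally, $m\tau\ge1$ gives $h\le w$, so for each $\theta'$,
$$\frac1m\sum_j\big([\langle x_j,\theta'\rangle]_1-\langle x_j,\theta^*\rangle\big)\le\min\{h,2\}\le2m\Gamma(h).$$
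Average this over $\theta'$ and add the two inequalities. ∎

**Proof of Lemma 5.** Let $X_k=\frac1{4Q}\sum_\sigma\phi(\tilde H_\sigma)\succeq0$. Since $\phi(s)^2=\min\{s,1\}$, every vector $v$ satisfies
$$\|B_k^\top v\|_2\le\|B_{k+1}^\top v\|_2\le\|B_k^\top v\|_2+\frac1{4Q}\sum_\sigma\min\big\{\|v\|_{H_\sigma},\|B_k^\top v\|_2\big\}. \tag{7}$$
Take $v=\theta-\theta'$ and $a_k=\max\{\|B_k^\top v\|_2,\tau\}$. Then $a_1=\tau$, and
$$a_{k+1}\le a_k\Big(1+\frac1{4Q}\sum_\sigma\min\{\|v\|_{H_\sigma}/\tau,1\}\Big).$$
By the triangle inequality, each summand is at most the sum of the score increments of $\theta$ and $\theta'$ on that record. If both belong to $\Theta_k$, the summands from earlier episodes total at most $2Q$. Hence $a_k\le e^{1/2}\tau\le2\tau$.

By (7) and $Q\ge1$, the singular values of every $B_k$ lie between $1/(2m)$ and $1/(2m)+n/4$. The determinants telescope, so
$$\sum_k\min\{\operatorname{tr}X_k,1\}\le2\sum_k\log\det(I+X_k)\le2d\log(1+mn)=\mathcal O(d\iota).$$
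Also $\|\tilde H_\sigma\|_2\le4m^2$, which gives $F_k(H_\sigma)\le\log(1+2m)\operatorname{tr}\phi(\tilde H_\sigma)$. The $k$-th term in the lemma is therefore $\mathcal O(\iota Q/m+NL)\cdot\min\{\operatorname{tr}X_k,1\}$. Summing over $k$ proves the lemma. ∎

**Proof of Lemma 6.** All sums run over $k\le k^*$. Whether $k\le k^*$ is known at the start of episode $k$, so Lemma 9 applies to such sums.

Within episode $k$, write $\mathbb E'$ for the average over $\theta'\sim\mu_k$. Write $b_i=b_i(\theta^*)$, $b_i'=b_i(\theta')$ and $G_i=G_i(\theta^*,\theta')$, and let $z_i,y_i$ be those of $\theta^*$. Let $C_k=\{i:(i,k)\in C\}$ and $\chi_i=\mathbf 1\{i\notin C_k\}$. The set $C$ is a union of at most $S$ runs of cells, so it has at most $(NK^2+1)^S\le e^{2S\iota}$ possible values.

*Step 1: trust.* The trust update is the Bregman projection onto $\mathcal B$ of the vector with entries $b_ie^{y_i}/(1-b_i+b_ie^{y_i})$. Let $b^+$ be the result. For $u\in\mathcal B$, the Pythagorean inequality and $|y_i|\le1$ give
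$$
\begin{aligned}
\sum_i\big(\mathrm{kl}(u_i,b_i)-\mathrm{kl}(u_i,b_i^+)\big)&\ge\sum_i\big(u_iy_i-\log(1-b_i+b_ie^{y_i})\big)\\
&\ge\sum_i\big((u_i-b_i)y_i-b_i(1-b_i)y_i^2\big).
\end{aligned}
$$
Take $u_i=\epsilon+(1-2\epsilon)\chi_i$. This vector lies in $\mathcal B$ by Assumption 1.

Starting from $(1-\epsilon)\mathbf 1$, the vector $u$ changes a coordinate at most $2S$ times. Each change raises the divergence by at most $\log(1/\epsilon)\le\iota$. Replacing $u$ by $\chi$ in the linear term costs at most $\epsilon n\le1$, and $b_i(1-b_i)\le|\chi_i-b_i|$. So (5) holds with $A=2S\iota+1$.

*Step 2: weight.* The function $\psi(y)=\log(1+\tanh y)=y-\log\cosh y$ is concave, with $\psi'=1-\tanh\in(0,2)$. By Jensen's inequality and the tangent inequality at $\eta Y$,
$$\log\frac{\mu_k^+(\theta^*)}{\mu_k(\theta^*)}\ge\mathbb E'\psi(\eta Y)\ge\mathbb E'\psi\Big(\eta\sum_{i\notin C_k}b_i'G_i\Big)-\eta\sum_i(\chi_i-b_i)z_i.$$
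Eliminating other candidates only raises the weight of $\theta^*$, so the left side sums to at most $d\iota$. Step 1, Lemma 10 and (3) now give
$$\frac1\eta\sum_k\mathbb E'\psi\Big(\eta\sum_{i\notin C_k}b_i'G_i\Big)\le\mathcal O(\iota\Sigma)+\sum_k\sum_{i\notin C_k}(1-b_i)\Big(32\,\mathbb E'G_i^2-\frac\beta2\Big), \tag{8}$$
where we used $z_i^2\le4\mathbb E'G_i^2$. Every payoff in (8) comes from clean records.

*Step 3: concentration.* Given the steps before $t$, the clean records of step $t$ are independent and their lists are identically distributed. Let $\gamma^t(\theta')$ be the common conditional mean of $\Gamma(\|\theta^*-\theta'\|_{H_{i,t}})$. Put
$$\gamma_k=\sum_{t\in\mathcal T_k}\gamma^t\le\frac Lm\le1,\qquad V_k=3\lambda^2(\gamma_k+L\tau^2)\le\frac{6\lambda^2L}m,$$
$$W=N\sum_k\mathbb E'\gamma_k,\qquad \mathcal E=\lambda^2W+\iota\Sigma.$$
For every agent, write the sum of its clean payoffs as $\sum_{t\in\mathcal T_k}g_{i,t}(\theta^*,\theta')=\lambda\gamma_k/2+U_i$.

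By Lemma 2, the martingale increments of $U_i$ are at most $5\lambda$ in absolute value. Let $\mathbb E_k$ be the conditional expectation at the start of episode $k$. For any $\xi\in\mathbb R^N$ known at that time with $\|\xi\|_\infty\le1/(5\lambda)$, Lemma 9(b) gives
$$\mathbb E_k\exp\big(\langle\xi,U\rangle-\|\xi\|_2^2V_k\big)\le1. \tag{9}$$

Call $X(\theta')$ *admissible* if $\mathbb E_ke^{X(\theta')}\le1$ for each $\theta'$. By Jensen's inequality, Lemma 9(a) then applies to $\mathbb E'X$. Fix a deterministic value of $C$, and let $Z_k=\sum_{i\notin C_k}b_i'U_i$. The following are admissible:

1. $-\eta\sum_ib_i'U_i-\eta^2NV_k$;
2. $\sum_{i\in C_k}b_i'U_i-|C_k|V_k$;
3. $\frac1{8\eta}\log\cosh(\eta Z_k)-\eta NV_k$;
4. $\sum_{i\notin C_k}(1-b_i)(\log\cosh U_i-V_k)$.

The first two follow directly from (9).

For the third, let $\omega$ be the mean of $1/\eta$ independent uniform signs. By (9), $\log\mathbb E_\omega\exp(\omega Z_k-\omega^2NV_k)$ is admissible. Tilting each sign to have mean $a$ costs relative entropy at most $a^2$. Since $\eta NV_k\le1$, the Gibbs variational inequality gives
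$$\log\mathbb E_\omega e^{\omega Z_k-\omega^2NV_k}\ge aZ_k-(a^2+\eta)NV_k-\frac{a^2}\eta\ge aZ_k-\frac{2a^2}\eta-\eta NV_k.$$
Choose $a=\frac14\tanh(\eta Z_k)$, and use that $\tanh^2y$ and $\log\cosh y$ are both at most $y\tanh y$.

For the fourth, set $\xi_i=0$ on $C_k$. Elsewhere, independently, let $\xi_i$ be $0$ with probability $b_i$ and a uniform sign otherwise. Average (9) over $\xi$, and use
$$b_i+(1-b_i)e^{-V_k}\cosh U_i\ge(e^{-V_k}\cosh U_i)^{1-b_i}.$$

Apply Lemma 9(a) with $s=\iota$ to the first quantity, which does not depend on $C$. Apply it with $s=(2S+1)\iota$ to the other three, and take a union bound over $C$. The resulting bounds hold for the realized $C$. By (3), both $\eta N\sum_k\mathbb E'V_k$ and $\sum_k|C_k|\mathbb E'V_k$ are $\mathcal O(\mathcal E)$. So, with probability at least $1-4e^{-\iota}$,
$$-\sum_k\mathbb E'Z_k\le\mathcal O(\mathcal E),\qquad \frac1\eta\sum_k\mathbb E'\log\cosh(\eta Z_k)\le\mathcal O(\mathcal E), \tag{10}$$
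$$\sum_k\sum_{i\notin C_k}(1-b_i)\,\mathbb E'(\log\cosh U_i-V_k)\le\mathcal O(\mathcal E). \tag{11}$$

*Step 4: the right side of (8).* For $i\notin C_k$,
$$G_i^2\le\lambda^2\gamma_k^2/2+2\min\{U_i^2,1\}\le V_k+5\log\cosh U_i.$$
Thus $32G_i^2\le160(\log\cosh U_i-V_k)+192V_k$. For $\lambda\le1/1152$ we have $192V_k\le576\lambda^2\gamma_k+\beta/2$. By (11), the right side of (8) is at most $\mathcal O(\mathcal E)$.

*Step 5: the left side of (8).* Clipping changes a clean sum by at most
$$(|U_i|-1/64)_+\le\exp\big((|U_i|-1/64)/(5\lambda)\big).$$
By (9), the right side has expectation at most $3e^{-1/(320\lambda)}$, which is at most $3e^{-3\iota}$ for small $c_0$. So with probability at least $1-e^{-\iota}$, these changes total at most $1$ over all cells, after averaging over $\theta'$. Removing the clipping then changes the left side of (8) by at most $2$.

The unclipped argument of $\psi$ is $\eta(P_k+Z_k)$, where $P_k=\frac\lambda2\gamma_k\sum_{i\notin C_k}b_i'$. Since $b'\in\mathcal B$ and $|C_k|\le\alpha N$, we have $\sum_{i\notin C_k}b_i'\ge(1-\epsilon)\kappa N$. Therefore
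$$\kappa\lambda N\gamma_k/4\le P_k\le1/(2\eta).$$
Convexity and $\cosh2q\le\cosh^4q$ give $\log\cosh(p+q)\le p^2+2\log\cosh q$. Hence
$$\frac1\eta\psi\big(\eta(P_k+Z_k)\big)\ge\frac{P_k}2+Z_k-\frac2\eta\log\cosh(\eta Z_k).$$
By (10), the left side of (8) is at least $\kappa\lambda W/8-\mathcal O(\mathcal E)$.

Steps 4 and 5 give $\kappa\lambda W\le\mathcal O(\lambda^2W+\iota\Sigma)$. For small $c_0$ the first term on the right is absorbed, so $W=\mathcal O(\iota\Sigma/(\kappa\lambda))=\mathcal O(\Sigma/\lambda^2)$. By Lemma 9(c), the sum of $\bar\Gamma_\sigma$ over all clean records is at most $2W+\iota$, except with probability $e^{-\iota}$. The total failure probability is at most $6e^{-\iota}\le\delta/2$. ∎

**Completing the proof of Theorem 3.** Section 4.1 derives (4) from the three lemmas. Let $\bar\Delta_t$ be the conditional mean of $\Delta_{i,t}$ given the steps before $t$. It is the same for all agents, and at least half of the slots of each step are good. By Lemma 9(c) and a union bound over $C$, except with probability $e^{-\iota}$,
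$$\frac N2\sum_t\bar\Delta_t\le2\sum_{\sigma\text{ good}}\Delta_\sigma+4(2S+1)\iota.$$
The regret of the action in a clean record also has conditional mean $\bar\Delta_t$. By Lemma 9(c), its sum over *all* slots is at most $2N\sum_t\bar\Delta_t+2\iota$, except with probability $e^{-\iota}$.

An unattacked agent departs from its clean record only if its memory was overwritten earlier in the same episode. This affects at most $SL$ slots and adds at most $2SL$ to the regret. Combining these bounds with (4) proves both claims. ∎

### B.3 Proof of Theorem 7

The reduction to $\theta^*\in\Theta_1$, the bounds (3), and Lemmas 2, 4 and 5 use neither i.i.d. decision sets nor Assumption 1. It remains to replace Lemma 6.

Recall that now $S=\log|\mathcal A|$. Fix $C\in\mathcal A$ containing the attacked requests, and let $\chi_\sigma=\mathbf 1\{\sigma\notin C\}$. All quantities below refer to $\theta^*$, and all sums stop at $k^*$.

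We use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Applied to $\pi^{\theta^*}(C)\le1$, it gives (5) with $A=S$. Applied to the weight of $\theta^*$, it gives $\sum_\sigma b_\sigma z_\sigma\le d\iota/\eta$. Since $|z_\sigma|\le2|p_\sigma|\le1/16$, Lemma 10 and (3) yield
$$\sum_{\sigma\notin C}p_\sigma\le\mathcal O(\iota\Sigma)+\sum_{\sigma\notin C}\Big(\big(\eta+32(1-b_\sigma)\big)p_\sigma^2-(1-b_\sigma)\frac\beta2\Big). \tag{12}$$

From now on, compute $p_\sigma$ from the clean record for every $\sigma$. This does not change (12), and no clipping occurs because $4\lambda\le1/32$. The number $\bar\Gamma_\sigma$ is known before the action is drawn. By Lemma 2, $p_\sigma$ has conditional mean $\lambda\bar\Gamma_\sigma/2$ and conditional second moment at most $3\lambda^2(\bar\Gamma_\sigma+\tau^2)$. Put
$$U_\sigma=p_\sigma-\lambda\bar\Gamma_\sigma/2,\qquad W=\sum_{\sigma\notin C}\bar\Gamma_\sigma.$$

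Apply Lemma 9(c) with $s=S+\iota$ and a union bound over $\mathcal A$. The terms of (12) that contain $p_\sigma^2$ then total at most
$$198\lambda^2W+6\lambda^2\eta n\tau^2+192\lambda^2\tau^2\sum_{\sigma\notin C}(1-b_\sigma)+S+\iota.$$
Since $192\lambda^2\tau^2\le\beta/2$, the right side of (12) is at most $\mathcal O(\lambda^2W+\iota\Sigma)$.

For the left side, call $\sigma$ *light* if $\bar\Gamma_\sigma\le\tau^2$, and *heavy* otherwise. Split
$$-\sum_{\sigma\notin C}U_\sigma=-\sum_{\text{heavy},\ \sigma\notin C}U_\sigma+\sum_{\text{light},\ \sigma\in C}U_\sigma-\sum_{\text{light}}U_\sigma.$$
For the first two sums, use Lemma 9(a,b) with $|\xi|=1$ and a union bound over $\mathcal A$. The third sum does not depend on $C$, and for it we use $|\xi|=\eta$. The three terms are at most
$$6\lambda^2W+S+\iota,\qquad6\lambda^2M\tau^2+S+\iota,\qquad6\lambda^2\eta n\tau^2+\iota/\eta,$$
respectively. Hence $\lambda W/2\le\mathcal O(\lambda^2W+\iota\Sigma)$, and so $W=\mathcal O(\Sigma/\lambda^2)$.

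This is the conclusion of Lemma 6, with "good" meaning "outside $C$". The argument of Section 4.1 now gives $\sum_{\sigma\notin C}\Delta_\sigma=\mathcal O(\iota^4\bar R)$. By Lemma 9(c) and one more union bound, the realized regret outside $C$ is at most $2\sum_{\sigma\notin C}\Delta_\sigma+2(S+\iota)$. The total failure probability is at most $5e^{-\iota}+\delta/10\le\delta$. ∎

### B.4 Proof of Proposition 8

The argument adapts the window construction that Daniely et al. (2015) use against strongly adaptive bandit algorithms. Take the decision set $\{0,\mathbf e_1,\dots,\mathbf e_d\}$ with noiseless rewards. Let $\theta^0=-\mathbf 1$ and $\theta^j=\theta^0+2\mathbf e_j$. Put
$$w=\Big\lfloor\tfrac12\min\{M,\sqrt{dSM}\}\Big\rfloor\ge\lfloor S/2\rfloor\ge S/3.$$
Let $R$ be the worst-case expected regret, and suppose that $R\le w/12$.

Under $\theta^0$ with no attack, nonzero actions are played at most $R$ times in expectation. The first $M/2$ steps contain at least $M/(4w)$ disjoint windows of length $w$. So for some window and some arm $j$, the expected number of pulls of $j$ in the window is at most $4Rw/(dM)\le S/12$. With probability at least $1/2$, there are at most $S/6$ such pulls.

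Now let the parameter be $\theta^j$. The $\lceil S/2\rceil$ longest intervals have total length at least $M/2$, so they can cover all steps before the window. Use the remaining intervals as single steps, on the first $\lfloor S/2\rfloor$ pulls of $j$ in the window. At each attacked step, show the reward that $\theta^0$ would give.

With probability at least $1/2$, this run agrees with the run under $\theta^0$ until the window ends, and pulls $j$ at most $S/6\le w/2$ times in the window. Every other step of the window is unattacked and has regret at least $1$. Thus $R\ge w/4$, a contradiction. Therefore $R>w/12\ge\frac1{48}\min\{M,\sqrt{dSM}\}$. ∎
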